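# How many tapers does an adaptive test need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A single tapered quadratic form adapts to unknown smoothness only at the cost of a factor $\log n$ in its rate of testing, whereas tests that consult many such forms pay $\log\log n$. This article determines what lies between. A test may evaluate $K$ quadratic statistics of one data set, choose them in $r$ successive stages, and combine them by any rule. The optimal penalty is shown to have order $\log\log n+K^{-1}\log n\,\log^{(r)}K$, where $\log^{(r)}$ is the iterated logarithm. Tapers attain this order, and no other quadratic polynomials improve on it. When $K\to\infty$ and $K=o(\log n)$, the limiting minimax power is found exactly. It is a truncated linear function of the budget when the number of stages is well below $\log^*K$, and an exponential function of the budget when it is well above.

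## Contents

1. Introduction
2. Staged tapering and its asymptotic framework
3. Rates of testing for a budget of tapers
4. Tests that attain the bounds
5. Concluding discussion

## 1. Introduction

Fourier decomposition reduces a linear hypothesis about functional data to a hypothesis about a long sequence of means. The Gaussian form of that problem is to test $\mathrm H_0:\theta=0$ from

$$Y_j=\theta_j+n^{-1/2}e_j,\qquad j=1,\dots,p_n, \tag{1.1}$$

where the $e_j$ are independent standard normal variables, and $p_n\ge n$ is assumed here. Under the alternative, $\theta$ lies in the Sobolev ellipsoid $\mathcal B_{s,M}=\{\theta:\sum_j j^{2s}\theta_j^2\le M^2\}$ for some unknown $s$. Write $\tilde s=4s+1$. A test pays the *penalty* $\lambda_n$ if it detects alternatives with norm of order $(\lambda_n/n^2)^{s/\tilde s}$ simultaneously over an interval of values of $s$.

Spitzner (2008) studies tests based on one tapered statistic,

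$$Q(w)=n\sum_j w_jY_j^2. \tag{1.2}$$

The smallest penalty available to such a test is $\log n$, and it is attained by the statistic $Q_n^{OPT}$, whose weights are $w_j=j^{-1/2}$. Among all tests the smallest penalty is $\log\log n$ (Spokoiny, 1996). Ingster and Suslina (2003, ch. 7) give the sharp constant, building on Ermakov (1990).

Yet many tests with the optimal penalty are assembled from quadratic statistics. The adaptive Neyman test of Fan (1996) consults $p_n$ of them. The test of Baraud, Huet, and Laurent (2003) consults logarithmically many, as does the recent kernel test of Hagrass and Sriperumbudur (2026). The weakness of $Q_n^{OPT}$ is therefore that it is a single number, and one may ask how many numbers are needed. Would three well-chosen tapers do much better than one? Would non-diagonal forms help? Would it help to look at some of the statistics before choosing the others?

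These questions are answered here. With $K$ statistics chosen in $r$ stages, the optimal penalty has order

$$\hat\lambda_n=\log\log n+\frac{\log n}{K}\,\log^{(r)}K, \tag{1.3}$$

where $\log^{(0)}K=K$ and $\log^{(t+1)}K=\max\{1,\log\log^{(t)}K\}$. No battery of fixed size improves on the rate of $Q_n^{OPT}$. Spokoiny's rate requires order $\log n$ statistics if they are chosen in advance, and order $\log n/\log\log n$ if they are chosen sequentially. Theorem 3.1 sharpens (1.3) to an exact limit for the minimax power.

The lower bounds rest on Theorem 3.2. It shows that adaptively chosen quadratic polynomials of spherically symmetric blocks can be simulated from the same number of *linear* functions of the blocks' squared lengths. No rank, sign, or commutativity condition is required. The upper bounds use the weights $j^{-1/2}$, restricted to bands of frequencies.

Several ideas come from elsewhere. After the reduction, the task is to detect one shifted coordinate of a Gaussian vector from linear measurements. For one stage, the order of the answer is due to Andoni, Nguyễn, Polyanskiy, and Wu (2013), whose device of bounding correlations through the norm of a projection is used in Section 3.2. Adaptive measurement is studied for recovery problems by Indyk, Price, and Woodruff (2011) and Price and Woodruff (2013). Repeated screening is the principle of Haupt, Castro, and Nowak (2011), and Malloy and Nowak (2014) apply Wald's (1945) sequential test coordinatewise. Iterated logarithms arise as the cost of limited rounds in the selection problems of Agarwal *et al.* (2017). These works do not consider quadratic statistics or unknown smoothness.

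### *1.1. Organization*

Section 2 defines the class of tests and gives two lemmas. Section 3 states the main results and proves the bounds on power. Section 4 constructs tests that attain those bounds, and Section 5 discusses consequences and limitations.

## 2. Staged tapering and its asymptotic framework

### *2.1. Tests and alternatives*

A *$(K,r)$ test* works in at most $r$ stages. At each stage it selects some statistics and learns their exact values. The selection may depend measurably on earlier values and on auxiliary randomization. At most $K$ statistics are evaluated in all, and the decision is any measurable function of these values and the randomization. All stages use the same data. Both $K$ and $r$ may depend on $n$.

Two classes of statistics are considered: tapers (1.2) with real weights, and arbitrary polynomials of degree at most two in $Y$. Signed weights are only a convenience. If $Q_n^{OPT}$ is evaluated first, then adding a large multiple of its weights and rescaling makes any other taper decreasing with weights in $(0,1]$.

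Fix $M>0$, $1/2<s_*<s^*$, a level $\alpha\in(0,1)$, and a positive continuous function $c$ on $[s_*,s^*]$. This function lets the penalty vary with $s$; the basic case is $c\equiv1$. For $1\le\lambda_n\le(\log n)^2$, set

$$\delta_n(s)=M^{1/\tilde s}\Big\{\frac{c(s)\lambda_n}{n^2}\Big\}^{s/\tilde s},\qquad
\mathrm H_1=\bigcup_{s_*\le s\le s^*}\{\theta\in\mathcal B_{s,M}:\|\theta\|\ge\delta_n(s)\}.$$

Let $\beta_n$ be the infimum, over level-$\alpha$ $(K,r)$ tests based on tapers, of the supremum over $\mathrm H_1$ of the type II error probability. Let $\beta_n^Q$ be the same quantity for quadratic polynomials. Then $\beta_n^Q\le\beta_n\le1-\alpha$.

The budget enters through

$$A_n=\frac{K\lambda_n}{4\ell_n},\qquad \ell_n=\log n\int_{s_*}^{s^*}\frac{8\,ds}{\tilde s^2c(s)}. \tag{2.1}$$

The alternatives must also be detectable from the complete data. With Ermakov's constant $\kappa(s)=2(2s+1)\tilde s^{-1-1/(2s)}$, the relevant condition is

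$$\liminf_{n\to\infty}\frac{\lambda_n\min_s c(s)\kappa(s)}{\log\log n}>4. \tag{2.2}$$

The constant is sharp. If $c(s)\kappa(s)\lambda_n\le(4-\epsilon)\log\log n$ on a fixed interval of values of $s$, every level-$\alpha$ test has worst-case type II error at least $1-\alpha-o(1)$. See Ingster and Suslina (2003, th. 7.1), in the form stated by Ji and Nussbaum (2012, remark 2).

Below, $C$ and $\zeta$ are positive constants that may change from line to line.

### *2.2. A normal approximation*

For non-negative weights $w$, put $v=w/\|w\|$, $\bar v=\max_jv_j$, and $Z(w)=\sum_jv_j(nY_j^2-1)/\sqrt2$.

**Lemma 2.1.** *The statistic $Z(w)$ has mean $m=\sum_jv_jn\theta_j^2/\sqrt2$ and variance at most $1+3\bar vm$. Its total variation distance from $N(m,1)$ is at most $C\bar v(1+m)$.*

*Proof.* The argument is that of Nourdin and Peccati (2009). Put $\vartheta_j=\sqrt n\,\theta_j$ and $F=Z(w)-m$. Gaussian integration by parts gives $E[Ff(F)]=E[\Gamma f'(F)]$, where

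$$\Gamma=\sum_jv_j^2(e_j+2\vartheta_j)(e_j+\vartheta_j).$$

The variance is $E\Gamma=1+2\sum v_j^2\vartheta_j^2\le1+3\bar vm$. Stein's equation bounds the distance by $2E|\Gamma-1|$. Treating the quadratic, linear, and constant terms separately,

$$E|\Gamma-1|\le\sqrt2\,\bar v+3(\sqrt2\,\bar v^3m)^{1/2}+3\bar vm.\qquad\square$$

Every application below has $\bar v\le n^{-\zeta}$.

### *2.3. Locating a smooth alternative*

Define $N_n(s)=\{M/\delta_n(s)\}^{1/s}$. Then

$$n^2\delta_n(s)^4=c(s)\lambda_nN_n(s),\qquad \log N_n(s)=(2/\tilde s)\log n+O(\log\log n). \tag{2.3}$$

Let $N_-$ and $N_+$ be the minimum and maximum of $N_n(s)$, and put $J_0=\lfloor N_-/\log n\rfloor$ and $J_1=\lceil N_+\log n\rceil$. Let $c_j=c(\sigma)$, where $\sigma$ solves $j=n^{2/(4\sigma+1)}$ and is moved to the nearer endpoint if it falls outside $[s_*,s^*]$. By (2.3), $c_j/c(s)\to1$ uniformly when $j/N_n(s)$ stays in a compact subset of $(0,\infty)$. Set

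$$\omega_j=\{c_j\max(j,J_0)\}^{-1/2},\qquad u_j=\omega_1^2+\dots+\omega_j^2,\qquad j\le J_1.$$

A change of variable gives $u_{J_1}\sim\ell_n$. Place the index $j$ at the point $u_j$ of a circle $\mathbb T$ of circumference $u_{J_1}$. For an arc $I$, let $Z(I)$ be the statistic with weights $\omega_j1\{u_j\in I\}$. Uniformly over arcs of length $|I|\ge1$,

$$E_\theta Z(I)=(1+o(1))\frac{\nu(I)}{\sqrt{2|I|}},\qquad \nu(I)=\sum_{u_j\in I}\omega_jn\theta_j^2. \tag{2.4}$$

**Lemma 2.2.** *For each $\eta\in(0,1/2)$ there is $b\ge1$ such that the following holds for large $n$. If $s_*\le s\le s^*$, $\theta\in\mathcal B_{s,M}$, and $\|\theta\|\ge\delta_n(s)$, then some arc $I_\theta$ satisfies either*

(a) *$|I_\theta|\le1$ and $\nu(I_\theta)\ge\sqrt{\lambda_n}/\eta$, or*

(b) *$|I_\theta|\le b$, $u_{\lfloor N_n(s)\rfloor}\in I_\theta$, and $\nu(I_\theta)\ge(1-\eta)\sqrt{\lambda_n}$.*

*Proof.* Write $N=N_n(s)$, $\pi_j=\theta_j^2/\|\theta\|^2$, and $x_j=\max(j,J_0)/N$. Then $\sum\pi_j(j/N)^{2s}\le1$, and by (2.3),

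$$\nu(I)\ge\sqrt{\lambda_n}\sum_{u_j\in I}\pi_j\{c(s)/c_j\}^{1/2}x_j^{-1/2}.$$

Fix a large integer $k_0$. For $k\ge k_0$, the set $E_k=\{j:e^{-k-1}<x_j\le e^{-k}\}$ occupies an arc of length at most $e/\min c$. If $\pi(E_k)\ge e^{-k/4}$ for some such $k$, a sub-arc of length at most one has $\nu\ge C^{-1}e^{k_0/4}\sqrt{\lambda_n}$, where $C$ depends only on $c$. This gives (a).

Otherwise the set $E=\{j:e^{-k_0}<x_j\le e^{k_0}\}$ has $\pi(E)\ge1-\sum_{k\ge k_0}e^{-k/4}-e^{-k_0}$. For large $n$, $x_j=j/N$ on $E$, so Hölder's inequality gives

$$\pi(E)\le\Big(\sum_E\pi_jx_j^{-1/2}\Big)^{4s/\tilde s}\Big(\sum_E\pi_jx_j^{2s}\Big)^{1/\tilde s}\le\Big(\sum_E\pi_jx_j^{-1/2}\Big)^{4s/\tilde s}.$$

Hence the arc occupied by $E$ satisfies (b) when $k_0$ is large. □

## 3. Rates of testing for a budget of tapers

Let $\log^*K$ be the least $t$ with $\log^{(t)}K=1$. Note that $\log^{(r)}K\to\infty$ exactly when $\log^*K-r\to\infty$.

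**Theorem 3.1.** *Suppose that $K\to\infty$, $K=o(\log n)$, and (2.2) holds.*

(i) *If $\log^*K-r\to\infty$ and $A_n/\log^{(r)}K\to\rho\in[0,\infty]$, then*

$$\beta_n\to(1-\alpha)(1-\rho)_+.$$

(ii) *If $r-\log^*K\to\infty$ and $A_n\to A\in[0,\infty]$, then*

$$\beta_n\to(1-\alpha)e^{-A}.$$

*The same limits hold for $\beta_n^Q$, provided in (ii) that $\min(r,K)=o(\log n/\log\log n)$.*

*Proof.* The lower bounds are Theorem 3.3. The upper bounds are proved in Sections 4.1 and 4.2. □

Statement (i) covers every fixed $r$. For example, with $c\equiv1$ and statistics chosen in advance, the threshold for consistent testing is

$$\lambda_n\sim 8\Big(\frac1{4s_*+1}-\frac1{4s^*+1}\Big)\frac{\log n\,\log K}{K}.$$

If instead $A_n\to A\in(0,\infty)$, the worst-case power is trivial until the number of stages approaches $\log^*K$. Shortly beyond that point, it is as high as unlimited stages of tapering could make it.

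**Corollary 3.1.1.** *Let $K\ge1$ and $r\ge1$ be arbitrary sequences, and define $\hat\lambda_n$ by (1.3). If $\lambda_n/\hat\lambda_n\to\infty$, then $\beta_n\to0$. If $\lambda_n/\hat\lambda_n\to0$, then $\beta_n^Q\to1-\alpha$.*

*Proof.* We may pass to subsequences freely. Observe that

$$\text{for }1\le y<\log K,\text{ some }r'\ge1\text{ has }\log^{(r')}K\in(y,e^y]. \tag{3.1}$$

Suppose $\lambda_n/\hat\lambda_n\to\infty$. Then (2.2) holds and $A_n/\log^{(r)}K\to\infty$. If $K$ is bounded, the mean of $Z(\mathbb T)$ diverges uniformly over $\mathrm H_1$ by Lemma 2.2, so this one taper suffices by Lemma 2.1.

If $K\to\infty$, replace it by $\min(K,\lceil\log n/g_n\rceil)$, where $g_n\to\infty$ slowly enough to preserve $A_n/\log^{(r)}K\to\infty$. By (3.1), we may also reduce $r$ if necessary so that $\log^{(r)}K\to\infty$ while this ratio still diverges. Theorem 3.1.*i* then applies.

Now suppose $\lambda_n/\hat\lambda_n\to0$. If $\lambda_n=o(\log\log n)$, use the bound quoted after (2.2). Otherwise we may assume $\hat\lambda_n/\log\log n\to\infty$. Then $A_n=o(\log^{(r)}K)$ and $K/\log^{(r)}K=o(\log n/\log\log n)$. The second relation implies $K=o(\log n)$, and also that either $r\le\log^*K$ or $K=o(\log n/\log\log n)$. So Theorem 3.3 applies to $\beta_n^Q$, with $\rho=0$ if $\log^{(r)}K\to\infty$, and with $A=0$ if $\log^{(r)}K$ is bounded. □

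### *3.1. Reducing quadratic statistics to linear ones*

Split the data into blocks. Given the direction of each block, a taper is a linear function of the blocks' squared lengths. A general quadratic polynomial is not, because of its cross terms. Nor may small cross terms be neglected, since values are observed exactly and later polynomials can be designed to cancel earlier ones. The next theorem removes the cross terms entirely.

**Theorem 3.2.** *Let $X_i\in\mathbb R^{q_i}$, $i=1,\dots,L$, be random vectors which, given their lengths $R=(R_1,\dots,R_L)$, are independent and uniform on spheres. Suppose that*

$$d=2^K(2KL)^{r+1}\le\min_iq_i.$$

*For every $(K,r)$ test $\phi$ based on quadratic polynomials of $(X_1,\dots,X_L)$, there is a $(K,r)$ test $\phi'$ based on linear functions of $(R_1^2,\dots,R_L^2)$, not depending on the law of $R$, such that*

$$\big|E[\phi\mid R]-E[\phi'\mid R]\big|\le\frac d2\sum_{i=1}^L\Big|\frac{R_i^2}{q_i}-1\Big|. \tag{3.2}$$

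*Proof.* Generate $X_i$ by drawing a uniformly distributed $d$-dimensional subspace $V_i$, and then a uniform point on the sphere of radius $R_i$ in $V_i$. Condition on $R$, these subspaces, and the randomization of $\phi$.

To *expose* a unit vector $f\in V_i$ means to record $\langle X_i,f\rangle$ and replace $V_i$ by $V_i\cap f^\perp$. At any time $X_i=x_i+h_i$, where $x_i$ is known, $h_i\in V_i$, and $\|h_i\|^2=R_i^2-\|x_i\|^2$.

We use the classical fact that a quadratic form on a Euclidean space is a multiple of squared length on some subspace of half the dimension. To see this, pair the eigenvectors on opposite sides of a median eigenvalue. In the plane of each pair, choose a unit vector at which the form equals that median. These vectors span the required subspace.

Suppose a stage requests $k$ polynomials, whose quadratic parts have symmetric matrices $G_1,\dots,G_k$. Write the current common dimension of the $V_i$ as $2^kKLd'$, and proceed as follows.

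1. Apply the preceding fact $k$ times. This gives $V_i'\subset V_i$, of dimension $KLd'$, on which all $k$ forms are multiples of squared length.
2. For $i=1,\dots,L$ in turn, choose $V_i''\subset V_i'$, of dimension $d'$, orthogonal to $G_aV_j''$ for all $a\le k$ and $j<i$. This imposes at most $k(L-1)d'$ linear constraints, so it is possible.
3. Expose vectors until $V_i=V_i''$. Each polynomial now equals a known constant plus $\sum_i\{a_i\|h_i\|^2+\langle g_i,h_i\rangle\}$, with known $a_i\in\mathbb R$ and $g_i\in V_i$.
4. In each block, expose $d'/2$ further vectors whose span contains the $k$ vectors $g_i$.

A stage divides the dimension by $2^k\cdot2KL$. The choice of $d$ therefore ensures that $d'/2$ is always an integer at least $2KL$, so step 4 is possible. After that step, each polynomial is a known constant plus $\sum_ia_iR_i^2$. Thus $k$ linear functions of the squared lengths supply all the values requested at this stage.

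After the last stage, expose vectors until each $V_i$ has dimension two. Let $\xi_i\in\mathbb R^{d-2}$ list the coordinates recorded in block $i$. Every exposed direction was determined by the conditioning variables and the earlier records. Given those, the $h_i$ are independent and uniform on spheres in the current $V_i$, by induction. Hence the $\xi_i$ have the same joint law as if the directions had been fixed in advance. They are independent, and each is uniform on the ball of radius $R_i$ in $\mathbb R^{d-2}$, this being the projection of the uniform law on a sphere in $\mathbb R^d$.

Define $\phi'$ by the same computation, but with each $\xi_i$ drawn artificially from the uniform law on the ball of radius $\sqrt{q_i}$. This test uses the data only through the linear functions above. The total variation distance between the two laws of $\xi_i$ is

$$1-\Big\{\frac{\min(R_i^2,q_i)}{\max(R_i^2,q_i)}\Big\}^{(d-2)/2}\le\frac d2\Big|\frac{R_i^2}{q_i}-1\Big|,$$

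which proves (3.2). All choices are from non-empty semialgebraic families, so they can be made measurably. □

The initial random subspaces are what make this work. Without them, the factor $d$ in (3.2) would be replaced by the block size, and the exposed coordinates would themselves reveal the lengths.

### *3.2. Bounds on power*

**Theorem 3.3.**

(i) *If $\log^{(r)}K\to\infty$ and $A_n/\log^{(r)}K\to\rho<1$, then $\liminf\beta_n\ge(1-\alpha)(1-\rho)$.*

(ii) *If $A_n\to A<\infty$ and $A_n/K\to0$, then $\liminf\beta_n\ge(1-\alpha)e^{-A}$, whatever the number of stages.*

*Both statements hold for $\beta_n^Q$ if $K+\min(r,K)\log\log n=o(\log n)$.*

*Proof.* **Reduction to a Gaussian problem.** Cut the arc occupied by $N_-\le j\le N_+$ into arcs of length $1/\log n$, discarding the remainder. This gives $L\sim\ell_n\log n$ blocks of indices. By continuity, the last index of block $i$ equals $N_n(s_i)$ for some $s_i$. The block has $q_i\sim c(s_i)N_n(s_i)/\log n$ indices, uniformly in $i$.

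Let the $i$'th prior be uniform on the vectors of norm $\delta_n(s_i)$ supported on block $i$. These vectors lie in $\mathrm H_1$, because $N_n(s_i)^{2s_i}\delta_n(s_i)^2=M^2$. Let $X_i$ be block $i$ of $\sqrt n\,Y$, and put $Z_i=(R_i^2-q_i)/\sqrt{2q_i}$. Under the $i$'th prior, $Z_i$ has mean $\mu_i$, where $\mu_i^2\sim\lambda_n\log n/2$ uniformly by (2.3). With $\mu=\max_i\mu_i$,

$$A':=K\mu^2/(2L)\sim A_n.$$

The block directions and the coordinates outside the blocks are independent of $R$. They have the same law under the null and under every prior, so they can be treated as randomization. A $(K,r)$ test based on tapers is therefore a $(K,r)$ test based on linear functions of $Z=(Z_1,\dots,Z_L)$.

For quadratic polynomials, drop empty stages so that $r\le K$, and apply Theorem 3.2. The additional hypothesis gives $d=n^{o(1)}$, while $E|R_i^2/q_i-1|\le n^{-\zeta}$. The error is thus $o(1)$.

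By Lemma 2.1, at a further cost of $o(1)$ we may take $Z\sim N(0,I_L)$ under the null and $Z\sim N(\mu_i\mathbf e_i,I_L)$ under prior $i$. Here $\mathbf e_i$ is the $i$'th coordinate vector.

Let $\mathcal F_t$ be generated by the randomization and the first $t$ stages. Orthogonalize each stage's linear functions against the earlier ones. Stage $t$ then reveals $\Pi_tZ$, where the $\Pi_t$ are mutually orthogonal projections, $\Pi_t$ is $\mathcal F_{t-1}$-measurable, and the total rank is at most $K$. Put $v_{t,i}=\mu_i\Pi_t\mathbf e_i$. Given $\mathcal F_{t-1}$, the vector $\Pi_tZ$ is $N(0,\Pi_t)$ under the null and $N(v_{t,i},\Pi_t)$ under prior $i$. The likelihood ratio of the averaged prior is therefore

$$\bar{\mathcal L}=\frac1L\sum_i\prod_t\mathcal L_{t,i},\qquad \mathcal L_{t,i}=\exp\{\langle v_{t,i},Z\rangle-\|v_{t,i}\|^2/2\}.$$

Moreover,

$$\frac1L\sum_{t,i}\|v_{t,i}\|^2\le2A',\qquad \sum_j\langle v_{t,i},v_{t,j}\rangle^2\le\mu^2\|v_{t,i}\|^2. \tag{3.3}$$

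If $\bar{\mathcal L}\ge x-o_P(1)$ under the null, the average type II error $E_0[(1-\phi)\bar{\mathcal L}]$ is at least $(1-\alpha)x-o(1)$. It remains to find $x$. All expectations below are under the null.

**Statement (ii).** Put $\bar\mu=(\mu_1,\dots,\mu_L)/L$ and $S=\sum_t\langle\Pi_t\bar\mu,Z\rangle$. The arithmetic-geometric mean inequality and (3.3) give $\bar{\mathcal L}\ge e^{S-A'}$. The terms of $S$ are martingale differences, so

$$ES^2\le\|\bar\mu\|^2\le2A'/K\to0.$$

Thus we may take $x=e^{-A}$.

**Statement (i).** Put $y_t=\log^{(r-t+1)}K$. Then $y_1\to\infty$, $y_{t+1}=e^{y_t}\ge2y_t$, and $y_{r+1}=K$. Fix a small $\epsilon>0$. Constants may depend on $\epsilon$, but not on $t$ or $r$.

Call $i$ *regular* at stage $t$ if $\|v_{t,i}\|^2\le2(1-2\epsilon)y_t$. Define

$$\xi_{t,i}=\mathcal L_{t,i}\,1\{i\text{ is regular},\ \log\mathcal L_{t,i}\le(1-\epsilon)y_t\},$$

and set $W_{t,i}=\xi_{1,i}\cdots\xi_{t,i}$ and $\bar W_t=L^{-1}\sum_iW_{t,i}$. Then $\bar W_0=1$, $E\bar W_t\le1$, and $\bar{\mathcal L}\ge\bar W_r$. Since $y_1+\dots+y_{t-1}\le2\log y_t$, for large $n$ we have

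$$W_{t,i}\le y_{t+1}^{1-\epsilon/2},\qquad 1\le t\le r. \tag{3.4}$$

Consider first the conditional means. Under the measure tilted by $\mathcal L_{t,i}$, the variable $\log\mathcal L_{t,i}$ has mean $\|v_{t,i}\|^2/2$ and variance $\|v_{t,i}\|^2$. For regular $i$, Chebyshev's inequality gives

$$1-2/(\epsilon^2y_t)\le E[\xi_{t,i}\mid\mathcal F_{t-1}]\le1. \tag{3.5}$$

By (3.3), the fraction of irregular indices is at most $A'/\{(1-2\epsilon)y_t\}$. Hence $\bar W_{t-1}-E[\bar W_t\mid\mathcal F_{t-1}]$ is at most $\rho/(1-2\epsilon)+o(1)$ for $t=1$. For $t\ge2$ it is at most $Cy_1y_t^{-\epsilon/2}$ by (3.4), and the sum of these bounds tends to zero.

Consider next the conditional variances, to which only regular indices contribute. If $\langle v_{t,i},v_{t,j}\rangle\le1/y_t$, then $E[\xi_{t,i}\xi_{t,j}\mid\mathcal F_{t-1}]\le e^{1/y_t}$. By (3.5), the conditional covariance of such a pair is at most $C/y_t$.

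For each regular $i$, (3.3) shows that the number of remaining $j$ is at most

$$2\mu^2y_t^3=4A'y_t^3L/K\le CLy_t^4/y_{t+1}.$$

For each of these, $E[W_{t,i}W_{t,j}\mid\mathcal F_{t-1}]\le W_{t-1,i}\,y_{t+1}^{1-\epsilon/2}$ by (3.4). Therefore

$$\operatorname{Var}(\bar W_t\mid\mathcal F_{t-1})\le\frac{C\bar W_{t-1}^2}{y_t}+C\bar W_{t-1}y_t^4y_{t+1}^{-\epsilon/2}\le\frac{C(1+\bar W_{t-1})^2}{y_t}.$$

It follows that

$$\sum_tE\big|\bar W_t-E[\bar W_t\mid\mathcal F_{t-1}]\big|\le C\sum_ty_t^{-1/2}\to0.$$

Summing increments gives $\bar W_r\ge1-\rho/(1-2\epsilon)-o_P(1)$. Let $\epsilon\to0$. □

## 4. Tests that attain the bounds

Assume the hypotheses of Theorem 3.1. The cases $\rho=0$ and $A=0$ are covered by the test that rejects at random with probability $\alpha$. We may thus assume that $A_n$ is bounded away from zero.

Two conventions simplify the constructions. First, a procedure rejects whenever its next stage would exceed the budget, so its cost needs to be controlled only under the null. Second, a procedure of size at most $\epsilon<\alpha$ is supplemented by an independent rejection with probability $\alpha-\epsilon$. This gives level $\alpha$ and multiplies the type II error by $1-\alpha+\epsilon$. All bounds under alternatives are uniform over $\mathrm H_1$.

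### *4.1. Tests based on refinement*

Fix $1<\gamma'<\gamma$ and a small $\eta>0$ with $(1-\eta)^2\gamma>\gamma'$. Take $b$ from Lemma 2.2. The procedure has $r'$ stages. Put $y_t=\log^{(r'-t+1)}K$, and assume $y_1>1$.

To form the *windows* of stage $t$, cut $\mathbb T$ into

$$k_t=\lceil\gamma Ky_t/A_n\rceil$$

equal arcs and lengthen each by $b$. If $k_t=1$, the window is $\mathbb T$. Every arc of length at most $b$ lies in some window.

An evaluated window $I$ *passes* if $Z(I)>\sqrt{2\gamma'y_t}$. Stage one evaluates a selection of its windows, to be specified. Each later stage evaluates those of its windows that meet a window passed at the preceding stage. An *alarm* occurs if a window passes at stage $r'$.

Along a subsequence, $\lambda_n/\log K$ either diverges or is bounded. Call the latter the *critical case*. There we require $r'\ge2$, and modify the last stage as described in the following proof.

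**Lemma 4.1.** *Let $\eta$ be small enough. For any selection at stage one, possibly data-dependent, the following hold for large $n$, with $C$ independent of $r'$ and $y_1$.*

(a) *Under the null, the probability of an alarm is $o(1)$, and the expected number of evaluations after stage one is at most $CKy_2^{1-\gamma'}$.*

(b) *For $\theta\in\mathrm H_1$, fix a first-stage window containing $I_\theta$. The probability that it is selected and no alarm occurs is at most $C/y_1+o(1)$.*

*Proof.* Suppose first that $\lambda_n/\log K\to\infty$. The arcs of stage $t$ have length at most $(1+o(1))\lambda_n/(4\gamma y_t)$. Their lengths also diverge uniformly in $t$, since $y_t\le\log K$. In particular, a window meets at most four windows of the preceding stage.

By Lemma 2.1, a given window of stage $t$ passes under the null with probability at most $2y_{t+1}^{-\gamma'}$. The expected number of evaluations at stage $t\ge2$ is thus at most $8k_ty_t^{-\gamma'}\le CKy_t^{1-\gamma'}$. The probability of an alarm is at most $2k_{r'}K^{-\gamma'}\to0$. Summing over $t$ proves (a).

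For (b), fix a window containing $I_\theta$ at every stage. Consecutive ones meet. By (2.4), the statistic at stage $t$ has mean at least $(1-\eta-o(1))\sqrt{2\gamma y_t}$, which exceeds its threshold by a fixed factor. Lemma 2.1 and Chebyshev's inequality bound its probability of falling short by $C/y_t$. Summing proves (b).

In the critical case, (2.2) gives $\lambda_n\asymp\log K\asymp\log\log n$. The preceding arguments apply through stage $r'-1$, because $y_{r'-1}=\log\log K=o(\lambda_n)$. At the last stage, use the following $O(\log n)$ tapers.

- The windows obtained by cutting $\mathbb T$ into $\lceil u_{J_1}\rceil$ equal arcs and lengthening each by one. Each is located at its midpoint.
- Ermakov's weights $w_j=\{1-(j/N')^{2s'}\}_+$, located at $u_{\lfloor N'\rfloor}$. Here $s'$ runs over a grid in $[s_*,s^*]$ that contains $s^*$ and has small fixed mesh $\epsilon$, and $N'$ runs over a geometric grid in $[J_0,J_1]$ of ratio $1+\epsilon$.

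Evaluate those located within a large fixed distance of a window passed at stage $r'-1$. Raise an alarm if some $Z(w)$ exceeds $\sqrt{2\gamma''\log\log n}$, where $\gamma''>1$ and $4\gamma''$ is less than the left side of (2.2).

The null probability of an alarm is $O((\log n)^{1-\gamma''})$. The expected cost of this stage is $O(y_{r'}^{-\gamma'}\log n)$, and $\log n=O(K\lambda_n)=O(Ky_{r'})$. So (a) still holds.

For (b), it suffices to find a taper located near $I_\theta$ whose mean exceeds the threshold by a fixed factor. In case (a) of Lemma 2.2, a short window does so if $\eta$ is small. In case (b), take the nearest grid points with $s'\ge s$ and $N'\ge\tilde s^{1/(2s)}N_n(s)$. This taper is located within a bounded distance of $I_\theta$, and $w_j\ge1-\{j/N_n(s)\}^{2s}/\tilde s$ for all $j$. Consequently

$$\sum_jw_j\theta_j^2\ge\frac{4s}{\tilde s}\,\delta_n(s)^2,\qquad \sum_jw_j^2\le\frac{8s'^2N'}{(2s'+1)(4s'+1)}.$$

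By (2.3), the squared mean of $Z(w)$ is at least $(1-O(\epsilon))c(s)\kappa(s)\lambda_n/2$. By (2.2), this is enough when $\epsilon$ is small. □

*Proof of the upper bound in Theorem 3.1.i.* Take $r'=r$. If $r=1$ and $\rho>0$, then $\lambda_n/\log K\ge C^{-1}\ell_n/K\to\infty$, so the critical case does not arise.

At stage one, select $\min(k_1,\lfloor K/\gamma\rfloor)$ windows uniformly at random. Reject on an alarm. Since $y_1\to\infty$, Lemma 4.1(a) and Markov's inequality show that the size tends to zero, including rejections for exceeding the budget.

Any fixed window is selected with probability tending to $\min(1,\rho/\gamma^2)$. By Lemma 4.1(b), the type II error is at most $(1-\rho/\gamma^2)_++o(1)$. Add the independent rejection and let $\gamma\downarrow1$. □

### *4.2. Tests based on pooled sequential screening*

When $A_n$ is bounded, the first stage of refinement is unaffordable, and most of the circle must first be discarded. The construction below runs Wald's test at every location, with each taper serving many locations. As there are no fresh observations, independence between stages is obtained from Haar contrasts.

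*Proof of the upper bound in Theorem 3.1.ii.* The case $A=\infty$ follows from statement (i), using fewer stages chosen by (3.1). So let $0<A<\infty$, and fix $a\in(0,A)$.

**A random walk.** For $\tau>0$, consider the walk from zero with increments $\sqrt\tau\,G-\tau/2$, where the $G$ are independent normal variables of unit variance. Let $T$ be the first time it is at or below $-a$.

If the $G$ have mean at least $\sqrt\tau$, the exponential of minus the walk is a supermartingale. Hence $P(T<\infty)\le e^{-a}$.

If the $G$ have mean zero, then

$$E_0T\le\frac2\tau\{a+O(\sqrt\tau)\},\qquad P_0(T>t)\le e^{a/2-t\tau/8}. \tag{4.1}$$

The second bound is Chernoff's. The first is Wald's identity, in which the expected overshoot is $O(\sqrt\tau)$ because the normal law has decreasing mean residual life. Choose $\tau$ and $\eta$ so small that

$$\chi:=\frac{\tau E_0T}{2A(1-2\eta)^2}<1,$$

and so that Lemma 4.1 holds with $\gamma=2$ and $\gamma'=3/2$. Fix $\epsilon>0$ with $\chi+7\epsilon<1$. Then choose a large constant $y$ and large integers $D$ and $B$, in that order.

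**The procedure.** Cut $\mathbb T$ into equal *cells*, using a uniformly random rotation. Take their number to be a multiple of $B2^D$ that is asymptotic to $2^D\chi K/E_0T$. Their common length is asymptotic to $(1-2\eta)^2\lambda_n/(2^{D+1}\tau)$, which diverges. Assign the cells uniformly at random to the leaves of binary trees of depth $D$, and collect the trees into *batches* of $B$.

The *contrast* of an internal node is the sum of the cell statistics $Z(I)$ under its left child, minus the sum under its right child, divided by the square root of its number of leaves. The *statistic of a group* of nodes is the sum of their contrasts, divided by the square root of the group size. It costs one taper. An incomplete group is filled with artificial independent $N(0,1)$ contrasts.

Each batch is processed separately, in parallel with the others. The roots start alive, with score zero.

- At step $t=1,\dots,D-1$, divide the live nodes of depth $t-1$ into groups of size $2^{t-1}$, and evaluate each group's statistic $G$. A child receives its parent's score plus $\pm\sqrt\tau\,G-\tau/2$, with the plus sign for a left child. It is alive if its score exceeds $-a$.
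- At step $D$, use groups of size $\lfloor2^{D-1}/D^2\rfloor$. A leaf of a live node *survives* if its signed statistic $\pm G$ exceeds $D\sqrt\tau/2$.

Then run the refinement of Section 4.1, choosing $r'$ by (3.1) so that $y_1\in(y,e^y]$. Select the first-stage windows that meet a surviving cell, and reject on an alarm. In addition, evaluate $Z(\mathbb T)$ at the first step, and reject if it exceeds $K^{1/4}$. For large $n$ we have $r'\ge2$, and the total number of stages is at most $D+\log^*K\le r$.

**Size.** By Lemma 2.1, the null cell statistics may be replaced by independent standard normal variables, with total error $o(1)$. Contrasts of distinct nodes are then independent, since their coefficient vectors are orthogonal. The groups at any depth depend only on contrasts at smaller depths and on the artificial variables already used. Thus the score along any fixed path follows the walk in (4.1) until the path dies.

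A batch therefore has on average $B2^{t-1}P_0(T>t-1)$ live nodes at depth $t-1$. Allowing one incomplete group per step, the expected cost per tree is at most

$$E_0T+2D^2e^{a/2-(D-1)\tau/8}+D/B.$$

The expected number of surviving leaves per tree is at most $2^De^{-\tau D^2/8}$.

The batches are independent, have bounded costs, and grow in number. For large $D$ and $B$, the law of large numbers shows that, with probability tending to one, screening costs at most $(\chi+\epsilon)K$ and leaves at most $\epsilon K$ cells.

For large $D$, a cell is shorter than the arcs of the first refinement stage. That stage therefore costs at most $4\epsilon K$. By Lemma 4.1(a), the later stages cost more than $\epsilon K$ with probability at most $Ce^{-y/2}/\epsilon$. The size of the test is thus at most $Ce^{-y/2}/\epsilon+o(1)$.

**Power.** If $E_\theta Z(\mathbb T)\ge2K^{1/4}$, rejection has probability tending to one by Lemma 2.1. Otherwise, by (2.4), the non-negative means of the cell statistics sum to $O(K^{3/4})$.

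With probability tending to one, the rotation places $I_\theta$ inside a single cell. That cell has mean at least $2^{D/2}\sqrt\tau$. Under the random assignment, the means of the other cells in its batch have expected sum $O(K^{-1/4})$. By Lemma 2.1, with error $o(1)$, we may treat this batch as independent normal variables of unit variance, of which only that cell has non-zero mean.

Along the path to that cell, the signed group statistics are conditionally normal with unit variance. Their means are at least $\sqrt\tau$ in the first $D-1$ steps, and at least $D\sqrt\tau$ in the last. The cell is therefore lost with probability at most $e^{-a}+e^{-\tau D^2/8}$.

If the cell survives, every first-stage window containing $I_\theta$ is selected. By Lemma 4.1(b), the type II error is at most

$$e^{-a}+e^{-\tau D^2/8}+C/y+o(1).$$

Add the independent rejection, take $y$ and $D$ large, and let $a\uparrow A$. □

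## 5. Concluding discussion

The penalties $\log n$ and $\log\log n$ are the two ends of the scale (1.3). At the lower budget end, the optimality of $Q_n^{OPT}$ extends well beyond single tapers. Take any fixed number of quadratic statistics, whether Fourier, wavelet, or kernel based. Choose them sequentially and combine them in any way. The resulting penalty is still at least of order $\log n$.

At the other end, two stages suffice to approach the sharp adaptive boundary with $o(\log n)$ tapers. Fix $r\ge2$, and take $c=1/\kappa$ and $\lambda_n=4(1+\epsilon)\log\log n$. Theorem 3.1 shows that the threshold budget for consistency is

$$K\sim\frac{\ell_n\log^{(r+1)}n}{(1+\epsilon)\log\log n}.$$

With one stage, no budget of size $o(\log n)$ attains even the correct rate.

There is also a Bayesian consequence. One of Spitzner's (2008) arguments for tapering is that it can arise from a formal Bayesian test. If the prior under the alternative is a mixture of $K$ Gaussian laws, with arbitrary means and covariances, the Bayes factor is a function of $K$ quadratic polynomials. By Corollary 3.1.1, no such prior with $o(\log n)$ components gives an adaptive-minimax test.

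Some limitations should be stated. The results assume independent Gaussian errors of known variance. For bounded $K$, for $K$ of order $\log n$, and in the transition range $r=\log^*K+O(1)$, the rate is determined here but the exact limiting power is not. The exponential law for non-diagonal statistics is proved only when $o(\log n/\log\log n)$ stages are used. Finally, iterated logarithms grow so slowly that these limits should not be read as predictions of power at ordinary sample sizes.

## References

Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proceedings of the Conference on Learning Theory.*

Andoni, A., Nguyễn, H. L., Polyanskiy, Y., and Wu, Y. (2013). Tight lower bound for linear sketches of moments. *Proceedings of ICALP.* arXiv:1306.6295.

Baraud, Y., Huet, S., and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Annals of Statistics* **31** 225-251.

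Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory of Probability and Its Applications* **35** 667-679.

Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *Journal of the American Statistical Association* **91** 674-688.

Hagrass, O., and Sriperumbudur, B. K. (2026). Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778.

Haupt, J., Castro, R. M., and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory* **57** 6222-6235.

Indyk, P., Price, E., and Woodruff, D. P. (2011). On the power of adaptivity in sparse recovery. *Proceedings of FOCS.* arXiv:1110.3850.

Ingster, Y. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Ji, P., and Nussbaum, M. (2012). Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.

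Malloy, M. L., and Nowak, R. D. (2014). Sequential testing for sparse recovery. *IEEE Transactions on Information Theory* **60** 7862-7873.

Nourdin, I., and Peccati, G. (2009). Stein's method on Wiener chaos. *Probability Theory and Related Fields* **145** 75-118.

Price, E., and Woodruff, D. P. (2013). Lower bounds for adaptive sparse recovery. *Proceedings of SODA.* arXiv:1205.3518.

Spitzner, D. J. (2008). A powerful test based on tapering for use in functional data analysis. *Electronic Journal of Statistics* **2** 939-962.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics* **24** 2477-2498.

Wald, A. (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* **16** 117-186.
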